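# Derivative free optimization via repeated weak classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study black-box minimization when all that is known is that each sublevel set of the objective can be roughly predicted by a classifier from a class $\mathcal H$. The classifier needs recall above one half and precision bounded below, and it may be wrong about the optimum at every level. For every VC class and every atomless sampling distribution, one geometric quantity, the *petal number*, determines the query complexity, up to the VC dimension, logarithms, and polynomial losses in the accuracy parameter. The upper bound uses logarithmically many batches and one empirical risk minimization per batch. The lower bound holds for all sequential algorithms, and the recall threshold of one half is sharp.

For convex polynomial classifiers under log-concave distributions the petal number is independent of the dimension. This gives linear convergence with batches proportional to the number of parameters, and logistic regression suffices when the relative error is a small constant. For additive classifiers on sequences, inverse-polynomial accuracy suffices to find the exact optimum with quasipolynomially many evaluations, and this order is necessary.

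## 1 Introduction

Suppose that at every threshold some simple classifier can roughly separate the good points of an objective $f:\mathcal X\to\mathbb R$ from the bad ones. Can we minimize $f$ much faster than random search?

Hashimoto, Yadlowsky and Duchi [8] proposed to do so by evaluating a batch, fitting a classifier to a sublevel set, and downweighting the rejected points. Their guarantee depends on how seldom the optimum $x^*$ is rejected. To protect $x^*$ they use selective classifiers and a bounded disagreement coefficient. They also assume that $\mathcal H$ contains the sublevel sets exactly, or else that the best classifier in each round is correct at $x^*$. They ask whether a modified algorithm can use empirical risk minimization (ERM), and they leave open tractable sampling and batches smaller than the dimension.

Accuracy says nothing about a single point, so a guarantee based on accuracy alone must let the algorithm lose $x^*$ and find it again. We determine when this is possible.

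### 1.1 Problem statement and approach

Let $\mu$ be a known atomless probability measure on $\mathcal X$. We identify a classifier with the set it predicts to be good. Let $\mathcal H\ni\mathcal X$ be a class of VC dimension $V\ge1$ satisfying the usual measurability conditions. Objectives are measurable and have no ties: $\mu(f=\alpha)=0$ for all $\alpha$. Define the *rank* and the sublevel sets
$$u_f(x)=\mu\{x':f(x')\le f(x)\},\qquad S_q=\{u_f\le q\},$$
so that $\mu(S_q)=q$. The goal is to evaluate a point of rank at most $\epsilon$. Random search needs about $1/\epsilon$ evaluations, and *linear convergence* means $O(\log(1/\epsilon))$ rounds.

A finite domain is replaced by $\mathcal X\times(0,1]$, where the second coordinate breaks ties and is ignored by the classifiers. Under the uniform distribution, a point of rank at most $1/|\mathcal X|$ is then an exact minimizer.

**Definition 1.** Let $\gamma\in(0,1/4]$. A set $h$ is *$\gamma$-accurate* for $S$ if
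$$\mu(h\cap S)\ge(\tfrac12+\gamma)\mu(S)\qquad\text{and}\qquad\mu(h)\le\mu(S)/\gamma .$$
The class $\mathcal F(\gamma,\epsilon)$ consists of all $f$ such that every $S_q$ with $q\in[\epsilon,1]$ has a $\gamma$-accurate classifier in $\mathcal H$.

The classifiers need not be nested, and each may omit nearly the whole better half of its sublevel set. No continuity or connectedness is assumed.

Our starting observation is that two classifiers which each capture a majority of a sublevel set must overlap. We therefore enlarge the current classifier until it contains most of every classifier that overlaps it.

**Definition 2.** A set $g$ is a *$c$-neighbor* of $h$ if $\mu(g\cap h)\ge c\mu(h)$ and $\mu(g)\le\mu(h)/c$. A set $R\supseteq h$ is a *$c$-halo* of $h$ if $\mu(g\setminus R)\le c\mu(h)$ for every $c$-neighbor $g\in\mathcal H$. Its *ratio* is $\mu(R)/\mu(h)$.

A halo is computed without evaluating $f$. It is rebuilt in each round and is never intersected with earlier ones, so errors do not accumulate.

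> **Algorithm 1: Fit and enlarge**
>
> Set $c=\gamma^2/200$, $h^{(0)}=\mathcal X$, $\alpha^{(0)}=\infty$. For $t=0,\dots,T-1$:
>
> 1. Let $R$ be a $c$-halo of $h^{(t)}$.
> 2. Draw $X_1,\dots,X_n$ independently from $\mu(\cdot\mid R)$ and evaluate $f$ on them. Write $\hat\mu(A)=\mu(R)\,\#\{i:X_i\in A\}/n$.
> 3. Let $\alpha^{(t+1)}$ be the empirical $(1-\gamma)$-quantile of $f$ over the sample points in $h^{(t)}\cap\{f\le\alpha^{(t)}\}$.
> 4. Let $h^{(t+1)}$ minimize $\#\{i:f(X_i)\le\alpha^{(t+1)},\ X_i\notin g\}$ over $g\in\mathcal H$ with $\mu(g)\le3\hat\mu(f\le\alpha^{(t)})/\gamma$, breaking ties arbitrarily.
>
> Return the best evaluated point, stopping early if a step is undefined.

### 1.2 Related work

Pure adaptive search [19] converges linearly when one can sample the true sublevel sets. Analyses of learned approximations either constrain how classification errors meet the optimum [8, 18] or assume that the ranking lies exactly in a known class [5, 13]. Polynomial-time methods for approximately convex [3] and star-convex [11] objectives assume inequalities at every point. Definition 1 constrains only the masses of sets.

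The haystack dimension [1] characterizes query complexity up to the logarithm of the number of candidate objectives. It does not apply directly here, because a small $\mathcal H$ still permits essentially arbitrary sublevel sets inside its members.

We borrow several ideas from learning theory. A halo is a one-sided, constant-error relative of the confidence-rated predictors of Zhang and Chaudhuri [20]. The petal number is a measure-dependent relative of the star number [7]. Step 4 is mass-constrained ERM, as in minimum volume set estimation [16]. Refitting to follow a moving target comes from Helmbold and Long [9], and enlarging by a margin resembles localization for halfspaces [2].

### 1.3 Contributions

Our main result (Theorems 1 and 2) characterizes the query complexity of $\mathcal F(\gamma,\epsilon)$ for every pair $(\mathcal H,\mu)$. Up to the stated losses, repeated ERM achieves in $O(\gamma^{-1}\log(1/\epsilon))$ batches whatever any sequential optimizer can guarantee. At recall exactly one half, random search is essentially optimal even for intervals (Proposition 1).

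We then construct halos for convex polynomial classifiers (Theorem 3) and for additive classifiers on sequences (Theorem 4). For halfspaces the batch size is $O(d)$, apart from a confidence term. The corresponding bound in [8] is $\widetilde O(d^{3/2})$, for an exactly linear objective and selective classification.

Finally, for linear and convex quadratic classifiers under log-concave distributions, Theorem 5 and the remarks after it answer the three questions left open in [8].

## 2 Tracking sublevel sets via classification

Throughout, $C$ denotes a numerical constant and $C(\cdot)$ a constant depending only on its arguments.

### 2.1 A bound for empirical risk minimizers

The obstruction to a small halo is a family of neighbors that extend $h$ in disjoint directions.

**Definition 3.** Let $M_c(h)$ be the supremum of all $M$ for which there are $c$-neighbors $g_1,\dots,g_M\in\mathcal H$ of $h$ and pairwise disjoint *petals* $B_i\subseteq g_i\setminus h$ with $\mu(B_i)\ge c\mu(h)$.

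**Lemma 1.** If $\mu(h)>0$, then $h$ has a $c$-halo of ratio at most $1+M_c(h)/c$. Conversely, if it has a $(c/2)$-halo of ratio $\Theta$, then $M_c(h)\le2\Theta/c$.

*Proof.* Start from $R=h$. While some neighbor $g\in\mathcal H$ has $\mu(g\setminus R)>c\mu(h)$, add it to $R$. The added pieces are disjoint petals, so there are at most $M_c(h)$ steps, each adding mass at most $\mu(h)/c$. For the converse, each petal has mass at least $c\mu(h)/2$ inside the halo. ∎

Call $h\in\mathcal H$ *reachable* if it is $(\gamma/10)$-accurate for the set $S_q$ of some $f\in\mathcal F(\gamma,q)$ with $q\ge\epsilon$. This only removes classifiers that can never arise. For example, if $\mathcal H$ is obtained by thresholding tie-free scores at all levels, every $h$ of mass at least $\epsilon$ is reachable. The *petal number* is
$$\theta(\gamma,\epsilon)=\max\Big\{1,\ \sup_{h\text{ reachable}}M_c(h)\Big\},\qquad c=\gamma^2/200 .$$

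**Theorem 1.** Let $\epsilon,\beta\in(0,1/2]$, $f\in\mathcal F(\gamma,\epsilon)$ and $T=\lceil3\gamma^{-1}\log(1/\epsilon)\rceil$. Suppose the halos used for reachable classifiers have ratio at most $\Theta$, and
$$n\ge C\,\Theta\,\gamma^{-3}\big(V+\log(T/\beta)\big).$$
Then Algorithm 1 returns a point of rank at most $\epsilon$ with probability at least $1-\beta$. One can always take $\Theta\le C\gamma^{-2}\theta(\gamma,\epsilon)$.

The proof (Appendix A.1) maintains that $h^{(t)}$ captures a majority of the *whole* current sublevel set, including parts that no batch has visited. The optimum plays no role in it.

### 2.2 A lower bound for all algorithms

Let $Q(\gamma,\epsilon)$ be the least $Q$ with the following property. For each $\epsilon'\in[\epsilon,1]$, some algorithm making $Q$ evaluations finds a point of rank at most $\epsilon'$ with probability at least $1/2$, for every $f\in\mathcal F(\gamma,\epsilon')$. The algorithm may be randomized and fully sequential, may query any points, and sees exact values.

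**Theorem 2.** Let $\epsilon\le1/2$, $\gamma'=10^{-6}\gamma^5$, and let $T$ be as above. For every $\mathcal H$ and $\mu$,
$$\theta(\gamma,\epsilon)\le2\,Q(\gamma',\gamma'\epsilon)
\qquad\text{and}\qquad
Q(\gamma,\epsilon)\le C\gamma^{-6}\,\theta(\gamma,\epsilon)\,(V+\log T)\log\frac1\epsilon .$$

The second inequality follows from Theorem 1. For the first (Appendix A.2), we hide the best points in one petal and remove the points of $h$ in an order that reveals nothing about which petal it is. Until $h$ loses its majority it is an accurate classifier, and after that the neighbor containing the petal is one.

**Corollary 1.** For any $\mu$ and any $\mathcal H$ of finite VC dimension, the following are equivalent.

1. For each fixed $\gamma$, $Q(\gamma,\epsilon)$ is polylogarithmic in $1/\epsilon$.
2. For each fixed $\gamma$, $\theta(\gamma,\epsilon)$ is polylogarithmic in $1/\epsilon$.
3. For each fixed $\gamma$, Algorithm 1 succeeds on $\mathcal F(\gamma,\epsilon)$ with probability at least $1/2$ using $O(\log(1/\epsilon))$ batches of polylogarithmic size.

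### 2.3 Majority recall and enlargement are both needed

Intervals under the uniform distribution have halos of constant ratio, so Theorem 1 gives linear convergence at any recall above one half.

**Proposition 1.** Let $\mu$ be uniform on $(0,1]$ and let $1/\epsilon$ be an integer. For every algorithm making $Q$ evaluations there is an $f$ on which it reaches rank $\epsilon$ with probability at most $Q\epsilon$, although every sublevel set of $f$ contains an interval holding at least half of its mass.

Simply substituting ERM into the algorithm of [8] can fail even for a realizable problem. That algorithm thresholds at the median of the latest batch and multiplies the sampling density of rejected points by $1-\eta$.

**Proposition 2.** Run the algorithm of [8] on $f(x)=x$ from the uniform distribution on $[0,1]$, with $n\ge4$. Use the shortest interval consistent with all observations as the classifier. The probability that it ever reaches rank $\epsilon$, in any number of rounds, is at most $6n\epsilon/\eta$.

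Both proofs are in Appendix A.2.

## 3 Explicit halos

### 3.1 Convex polynomial classifiers

Let $\mu$ have a log-concave density on $\mathbb R^d$. Let $\mathcal H_k$ consist of the sets $\{p\le0\}$, where $p$ is a convex polynomial of degree at most $k$. Thus $\mathcal H_1$ contains all halfspaces and $\mathcal H_2$ all ellipsoids. The VC dimension is at most $D=\binom{d+k}{k}$.

Here a halo is obtained by relaxing the fitted classifier's threshold.

**Lemma 2.** For $c\in(0,1)$ there is $L=L(k,c)$ with the following property. Let $h=\{p\le0\}\in\mathcal H_k$ have positive mass, with $p$ nonconstant. Choose $\Delta>0$ with
$$c/4\le\mu(p\le-\Delta\mid h)\le c/2,$$
and put $R=\{p\le L\Delta\}$. Then $\mu(R)\le(4/c)^L\mu(h)$, and $\mu(g\setminus R)\le c\mu(h)$ for every *convex* $c$-neighbor $g$ of $h$.

The proof is in Appendix A.3. If $p$ is constant we use $R=h=\mathcal X$. Lemma 2 and Theorem 1 give the following.

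**Theorem 3.** For every log-concave $\mu$ and $\mathcal H=\mathcal H_k$, Algorithm 1 reaches rank $\epsilon$ on every $f\in\mathcal F(\gamma,\epsilon)$ with probability at least $1-\beta$, using $T=\lceil3\gamma^{-1}\log(1/\epsilon)\rceil$ batches of size
$$n=C(k,\gamma)\big(D+\log(T/\beta)\big).$$

The constant is large, but it does not depend on $d$ or $\mu$. Neither hypothesis can be dropped. The hard sublevel sets in Proposition 1 are unions of two intervals. Up to null sets they are therefore sublevel sets of nonconvex quartics, and also halfspaces once $\mu$ is moved onto the moment curve in $\mathbb R^4$.

### 3.2 Additive classifiers on sequences

The DNA experiments in [8] take place on $\mathcal X=\Sigma^d$, with an alphabet of size $a\ge2$. A linear classifier on one-hot features is an *additive* set $\{x:\sum_jp_j(x_j)\le b\}$. Let $\mathcal H$ be the class of these sets and let $\mu$ be uniform.

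**Theorem 4.** Every nonempty additive set has a $c$-halo that is itself additive and has ratio at most $(ad/c)^{C\log(ad)}$. Hence Algorithm 1 finds an exact minimizer of any $f\in\mathcal F(\gamma,a^{-d})$ with probability at least $1/2$, using
$$(ad/\gamma)^{C\log(ad)}$$
evaluations. Conversely, for $a=2$ and $\gamma=2^{-l}$ with $3\le l\le d$, every algorithm needs at least $\frac12\binom dl$ evaluations.

For binary sequences and $\gamma$ of order $1/d$, the query complexity is therefore $\exp(\Theta(\log^2d))$. The proof is in Appendix A.4.

## 4 Computationally efficient approximations

Step 4 of Algorithm 1 may be hard to compute. In the setting of Section 3.1 it can be replaced by an ordinary convex fit when the classifiers are more accurate. Let $\ell$ be the hinge loss $(1-z)_+$ or the logistic loss $\log_2(1+e^{-z})$.

> **Step 4′.** Draw and evaluate a second batch of size $n$ from $\mu(\cdot\mid R)$. Set $y_i=-1$ if $f(X_i)\le\alpha^{(t+1)}$ and $y_i=1$ otherwise. Minimize $\frac1n\sum_i\ell(y_ip(X_i))$, to within $\xi$, over convex polynomials of degree at most $k$. Put $h^{(t+1)}=\{p\le0\}$.

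**Theorem 5.** For each $k$ there is $\xi=\xi(k)>0$ with the following property. Let $\mu$ be log-concave, and suppose that for every $q\in[\epsilon,1]$ some $g\in\mathcal H_k$ has $\mu(g\,\triangle\,S_q)\le\xi q$. Run Algorithm 1 with $\gamma=1/4$, the halos of Lemma 2, and Step 4′. With probability at least $1-\beta$ it reaches rank $\epsilon$ in $T=\lceil12\log(1/\epsilon)\rceil$ rounds, provided
$$n\ge C(k)\big(D+\log^{2k+1}(T/\beta)\big).$$

The proof is in Appendix A.5.

**Sampling.** This version computes no masses. An admissible $\Delta$ is obtained, with probability at least $1-\beta/T$, from an empirical quantile of $p$ over $C\log(T/\beta)$ unevaluated draws from $\mu(\cdot\mid h)$. Every sampling distribution is $\mu$ restricted to one explicit convex set, so it is log-concave. Such distributions can be sampled approximately in polynomial time under the usual oracle assumptions [12], and the total variation errors add to the failure probability. For $k\le2$ the fit is a convex program with at most one semidefinite constraint. We treat these operations as primitives and do not analyze bit complexity.

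**Small batches and comparisons.** The draws within a round are independent, so a round can be split into batches of any size, including sizes below $d$, at no cost in evaluations. Each threshold is the value of an evaluated point, so both versions need only pairwise comparisons.

## 5 Discussion

Classification accuracy alone can guarantee fast optimization, and the petal number determines when it does. The characterization concerns weak accuracy. Its lower bound replaces $\gamma$ by a polynomially smaller value, so it does not describe exactly realizable problems, which can be easier. We have not optimized the dependence on $\gamma$, and the general halo of Lemma 1 need not be efficiently computable.

One geometric question remains open. For the uniform distribution on a convex body, John's theorem turns any $\gamma$-accurate convex classifier into a $\gamma d^{-d}$-accurate ellipsoid. Theorem 3 therefore covers all convex classifiers in fixed dimension. We do not know whether the class of all convex sets has petal number polynomial in $d$ for fixed $\gamma$. If it does, every VC class of convex sets admits linear convergence with batches polynomial in $d$ and $V$.

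## References

[1] K. Amin, M. Kearns, U. Syed. Bandits, query learning, and the haystack dimension. *COLT*, 2011.

[2] P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 2017.

[3] A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*, 2015.

[4] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[5] V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. *STOC*, 2026. arXiv:2511.15142.

[6] S. Frei, Y. Cao, Q. Gu. Agnostic learning of halfspaces with gradient descent via soft margins. *ICML*, 2021.

[7] S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[8] T. Hashimoto, S. Yadlowsky, J. Duchi. Derivative free optimization via repeated classification. *AISTATS*, 2018. arXiv:1804.03761.

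[9] D. Helmbold, P. Long. Tracking drifting concepts by minimizing disagreements. *Machine Learning*, 1994.

[10] D. Hyers, S. Ulam. Approximately convex functions. *Proc. AMS*, 1952.

[11] J. Lee, P. Valiant. Optimizing star-convex functions. *FOCS*, 2016. arXiv:1511.04466.

[12] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.

[13] C. Malherbe, N. Vayatis. A ranking approach to global optimization. arXiv:1603.04381.

[14] B. Morris, A. Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM J. Comput.*, 2004.

[15] A. Prékopa. Logarithmic concave measures with application to stochastic programming. *Acta Sci. Math.*, 1971.

[16] C. Scott, R. Nowak. Learning minimum volume sets. *JMLR*, 2006.

[17] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*, 1994.

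[18] Y. Yu, H. Qian, Y.-Q. Hu. Derivative-free optimization via classification. *AAAI*, 2016.

[19] Z. Zabinsky, R. Smith. Pure adaptive search in global optimization. *Math. Programming*, 1992.

[20] C. Zhang, K. Chaudhuri. Beyond disagreement-based agnostic active learning. *NeurIPS*, 2014.

## A Supplementary materials

We use three published results.

* **Uniform convergence [17].** Over a class of VC dimension $V$, empirical frequencies from $C\delta^{-2}(V+\log(1/\beta))$ independent draws are uniformly within $\delta$ of their probabilities, with probability at least $1-\beta$.
* **Prékopa [15].** If $\mu$ has a log-concave density, then $\mu(\lambda A+(1-\lambda)B)\ge\mu(A)^\lambda\mu(B)^{1-\lambda}$ for convex $A,B$ and $\lambda\in(0,1)$. In particular $t\mapsto\mu(p\le t)$ is log-concave when $p$ is convex.
* **Carbery–Wright [4, Theorems 7 and 8].** If $\nu$ is a log-concave probability measure and $p$ has degree at most $k$ with $\|p\|_{L^2(\nu)}=1$, then for a numerical constant $C_0$,
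$$\nu(|p|\le s)\le C_0k\,s^{1/k}\quad(s>0),\qquad\|p\|_{L^r(\nu)}\le(C_0r)^k\quad(r\ge2).\tag{1}$$

### A.1 Convergence of Algorithm 1

Put $\delta=\gamma/20$. Fix a round and write $h=h^{(t)}$, $S=\{f\le\alpha^{(t)}\}$ and $q=\mu(S)$. Let $h',S',q'$ be the same objects at time $t+1$.

**Lemma A.1.** Suppose $h$ is $(\gamma/10)$-accurate for $S$, the halo $R$ has ratio at most $\Theta$, and $n$ is as in Theorem 1. With probability at least $1-\beta/(2T)$:

1. $0.35q\le\mu(h\cap S')\le q'\le(1-0.4\gamma)q$.
2. Every $g\in\mathcal H$ that is $\gamma$-accurate for $S'$ has $\mu(g\setminus R)\le\delta q$.
3. If such a $g$ exists, then $h'$ is $(\gamma/10)$-accurate for $S'$.

*Proof.* Let $w=\mu(h\cap S)$. Then $q/2\le w\le\mu(h)\le10q/\gamma$. In particular $c\mu(h)\le\delta q$.

*Sampling error.* We have $\pi:=\mu(S\mid R)\ge\gamma/(20\Theta)$. By the Chernoff bound, the number of sample points in $S$ is within a factor $1\pm\delta/3$ of $n\pi$ with high probability. Given their number, these points are independent draws from $\mu(\cdot\mid S\cap R)$. The sets $g\cap\{f\le\alpha\}$ with $g\in\mathcal H$ are intersections of $\mathcal H$ with a chain, so they have VC dimension $O(V)$. Applying uniform convergence with accuracy $\delta/3$, we obtain with the stated probability
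$$|\hat\mu(A)-\mu(A\cap R)|\le\delta q\quad\text{for all }A=g\cap\{f\le\alpha\},\ g\in\mathcal H,\ \alpha\le\alpha^{(t)}.\tag{2}$$
Assume (2) from now on.

*Part 1.* Let $w'=\mu(h\cap S')$. The new threshold is the least $\alpha$ with $\hat\mu(h\cap\{f\le\alpha\})\ge(1-\gamma)\hat\mu(h\cap S)$. Apply (2) at this value and just below it. Since $f$ has no ties,
$$|w'-(1-\gamma)w|\le2\delta q\le0.2\gamma w .$$
Thus $w'\ge(1-1.2\gamma)w\ge0.35q$, and $q'\le q-(w-w')\le(1-0.4\gamma)q$.

*Part 2.* Since $\mu(S'\setminus h)\le\mu(S\setminus h)\le w$,
$$\frac{w'}{q'}\ge\frac{w'}{w'+w}\ge\frac{1-1.2\gamma}{2-1.2\gamma}\ge\frac12-\frac\gamma2 .$$
Inclusion–exclusion inside $S'$ now gives $\mu(g\cap h)\ge\gamma q'/2\ge\delta q\ge c\mu(h)$. Also $\mu(g)\le q/\gamma\le\mu(h)/c$. So $g$ is a $c$-neighbor of $h$, and $\mu(g\setminus R)\le c\mu(h)\le\delta q$.

*Part 3.* By (2), $(\frac12-\delta)q\le\hat\mu(S)\le(1+\delta)q$. The mass budget in Step 4 therefore lies between $q/\gamma$ and $3.5q/\gamma\le10q'/\gamma$. Hence $g$ is feasible and $\mu(h')\le10q'/\gamma$. By optimality of $h'$, (2) and Part 2,
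$$\mu(h'\cap S')\ge\hat\mu(g\cap S')-\delta q\ge(\tfrac12+\gamma)q'-3\delta q\ge(\tfrac12+\tfrac\gamma2)q' .\qquad∎$$

*Proof of Theorem 1.* Initially $h=S=\mathcal X$, so the hypothesis of Lemma A.1 holds. As long as $q'>\epsilon$, the set $S'$ has a $\gamma$-accurate classifier. Part 3 then restores the hypothesis and shows that $h'$ is reachable. Since $(1-0.4\gamma)^T\le\epsilon$, Part 1 and a union bound give $q'\le\epsilon$ within $T$ rounds, with probability at least $1-\beta$. The sample point that defines this threshold has rank $q'$. The last assertion follows from Lemma 1. ∎

### A.2 Lower bounds

**Lemma A.2.** Let $B_1,\dots,B_M$ be disjoint, and let each $f_i$ agree with a common function $v$ outside $B_i$. For any algorithm making $Q$ evaluations there is an $i$ such that, on $f_i$, it queries $B_i$ with probability at most $Q/M$.

*Proof.* Fix the random seed and run the algorithm on $v$ for at most $Q$ evaluations. It meets at most $Q$ of the sets $B_i$. For every other $i$, its run on $f_i$ is identical and misses $B_i$. Average over the seed and over $i$. ∎

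*Proof of Theorem 2.* The upper bound is Theorem 1, since $\theta$ is nonincreasing in $\epsilon$ and one random draw suffices for $\epsilon'\ge1/2$.

For the lower bound, let $h$ be reachable, as witnessed by $f_0\in\mathcal F(\gamma,q)$ with $q\ge\epsilon$. Write $u=u_{f_0}$, let $S_{q'}$ denote the sublevel sets of $f_0$, and put $m=\mu(h)\in[q/2,10q/\gamma]$. Take finitely many neighbors $g_1,\dots,g_M$ with disjoint petals. Shrink each petal $B_i$ to have mass exactly $b=cq/2\le cm$.

Since $\mu$ is atomless, there is a function $r:h\to(0,1]$ that is uniformly distributed on each positive-mass cell of the partition of $h$ generated by the $g_i$. For $s\le2b$ let $W_s=\{x\in h:r(x)\le s/m\}$, and put $W=W_{2b}$. Then
$$\mu(W_s)=s,\qquad\mu(W_s\cap g_i)\ge cs\quad\text{for all }i.$$
Define
$$v=\begin{cases}r&\text{on }W,\\2+u&\text{on }(S_q\cap h)\setminus W,\\4+u&\text{on }S_q\setminus h,\\6+u&\text{elsewhere,}\end{cases}
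\qquad
f_i=\begin{cases}u-2&\text{on }B_i,\\v&\text{elsewhere.}\end{cases}$$
The $f_i$ have no ties, and the points of $f_i$-rank at most $b$ are exactly those of $B_i$.

We claim that $f_i\in\mathcal F(\gamma',b)$. Up to null sets, each sublevel set of $f_i$ with mass at least $b$ has the form $A\cup B_i$, where $A$ is a possibly empty sublevel set of $v$. There are four cases.

(a) $A=S_{q'}\cup W$ with $q'\ge q$. Use a $\gamma$-accurate classifier for $S_{q'}$. Since $q'\le\mu(A\cup B_i)\le q'+3b\le(1+\gamma/2)q'$, it is $(\gamma/4)$-accurate for $A\cup B_i$.

(b) $(S_q\cap h)\cup W\subseteq A\subseteq S_q\cup W$. Use $h$. The mass of $A\cup B_i$ inside $h$ is at least $(\frac12+\frac\gamma{10})q$. The mass outside is at most $(\frac12-\frac\gamma{10})q+b\le q/2$. So the recall is at least $\frac12+\frac\gamma{40}$.

(c) $A\subseteq h$ and $\mu(A)\ge(1+c)b$. Use $h$. The recall is at least $\frac{1+c}{2+c}\ge\frac12+\frac c6$.

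(d) $A=W_s$ with $s\le(1+c)b$. Use $g_i$. The recall is at least
$$\frac{cs+b}{s+b}\ge\frac{1+c+c^2}{2+c}\ge\frac12+\frac c6 .$$

In cases (b)–(d) the classifier has mass at most $m/c\le20b/(\gamma c^2)\le b/\gamma'$, and every recall is at least $\frac12+\gamma'$. This proves the claim.

Since $b\ge\gamma'\epsilon$, Lemma A.2 gives $Q(\gamma',\gamma'\epsilon)\ge M/2$. Take suprema over $M$ and $h$, and note that $Q\ge1$. ∎

*Proof of Proposition 1.* Let $B_i=((i-1)\epsilon,i\epsilon]$ for $i\le1/\epsilon$, and $f_i(x)=x-2\cdot\mathbf 1_{B_i}(x)$. The points of rank at most $\epsilon$ form $B_i$. Each sublevel set is a union of at most two intervals, and the longer one holds at least half its mass. Apply Lemma A.2. ∎

*Proof of Proposition 2.* Let $p^{(t)}$ be the distribution of batch $t$, and let $I_t$ be the $p^{(t)}$-mass of the interval fitted after that batch. The interval contains the smallest $\lfloor n/2\rfloor$ points of the batch. Given the past, the mean of $I_t$ is therefore at least $(\lfloor n/2\rfloor-1)/(n+1)\ge1/6$.

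Until a sample falls in $[0,\epsilon]$, every fitted interval excludes this set, and its mass is multiplied by
$$\frac{1-\eta}{1-\eta+\eta I_t}\le1-\eta I_t .$$
Hence $\mathbb E\big[p^{(t)}([0,\epsilon])\,\mathbf 1\{\text{no hit before batch }t\}\big]\le\epsilon(1-\eta/6)^t$. Multiply by $n$ and sum over $t\ge0$. ∎

### A.3 Halos under log-concave distributions

*Proof of Lemma 2.* Write $m=\mu(h)$ and set $L=c^{-1}(2C_0k/c^2)^k$. Let $g$ be a convex $c$-neighbor of $h$. The measure $\nu=\mu(\cdot\mid g)$ is log-concave, and
$$\nu(|p|\le\Delta)\ge\frac{\mu(g\cap h)-\mu(p\le-\Delta)}{\mu(g)}\ge\frac{cm/2}{m/c}=\frac{c^2}2 .$$
By (1), $\|p\|_{L^2(\nu)}\le(2C_0k/c^2)^k\Delta=cL\Delta$. Chebyshev's inequality gives $\nu(p>L\Delta)\le c^2$, so $\mu(g\setminus R)\le c^2\mu(g)\le cm$.

Next, $F(t)=\mu(p\le t)$ is log-concave, and $0=\frac L{L+1}(-\Delta)+\frac1{L+1}(L\Delta)$. Therefore
$$\mu(R)=F(L\Delta)\le F(0)\big(F(0)/F(-\Delta)\big)^L\le(4/c)^Lm.\qquad∎$$

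### A.4 Halos on sequence spaces

We first show that the uniform distribution on an additive set is dominated, up to a polynomial factor, by a product distribution. The proof uses a crossover encoding in the style of canonical paths (compare [14]) and the standard stability argument for approximate concavity (compare [10]). Put $K=(ad+1)(1+d\log a)$.

**Lemma A.3.** For every nonempty additive set $g$ there is a product distribution $\pi$ with $\pi(x)\ge1/(K|g|)$ for all $x\in g$.

*Proof.* Write $g=\{p\le b\}$ with $p$ additive and $\min p=0$. Since $\mathcal X$ is finite, we may take $b>0$. Let $N(t)=\#\{p\le t\}$. We claim that
$$N(s)N(t)\le(ad+1)\,N(m)^2\qquad\text{for }0\le s\le t,\quad m=(s+t)/2.\tag{3}$$
Given $x,y$ with $p(x)\le s$ and $p(y)\le t$, define
$$z^i=(y_1,\dots,y_i,x_{i+1},\dots,x_d),\qquad\bar z^i=(x_1,\dots,x_i,y_{i+1},\dots,y_d).$$
Then $p(z^i)+p(\bar z^i)\le2m$. Let $i\ge0$ be the largest index with $p(z^i)\le m$. If $i=d$, both $x$ and $y$ lie in $\{p\le m\}$. Otherwise $z^i$ and $\bar z^{i+1}$ both lie there, and together with $i$ and the letter $y_{i+1}$ they determine $(x,y)$. This proves (3).

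Let $\varphi=\log N$ and $E=\log(ad+1)$. On any interval $[s,t]\subseteq[0,\infty)$, let $\psi$ be the chord of $\varphi$ minus $\varphi$. It is bounded and vanishes at the endpoints. Every point of the interval is the midpoint of an endpoint and another point of the interval. So (3) gives $\sup\psi\le\frac12\sup\psi+\frac12E$, that is, $\psi\le E$.

The least concave majorant of $\varphi$ on $[0,\infty)$ is thus at most $\varphi+E$. It is nondecreasing, so it has a supergradient $\lambda\ge0$ at $b$. It follows that
$$N(t)\le(ad+1)\,|g|\,e^{\lambda(t-b)}\qquad(t\ge0).$$
The point $x$ with the $i$-th smallest score has $N(p(x))\ge i$, and hence $e^{-\lambda(p(x)-b)}\le(ad+1)|g|/i$. Summing over $i$ gives $Z:=\sum_xe^{-\lambda(p(x)-b)}\le K|g|$. The distribution $\pi=e^{-\lambda(p-b)}/Z$ is a product, and it is at least $1/Z$ on $g$. ∎

*Proof of Theorem 4.* Apply Lemma A.3 to $h$, and mix each marginal of the resulting distribution with the uniform distribution, giving the latter weight $1/(2d)$. The resulting product distribution $\rho$ satisfies $\rho_j\ge1/(2ad)$ everywhere and $\rho\ge1/(2K|h|)$ on $h$. Set
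$$s=\frac1{\log(2ad)},\qquad\Theta=\frac Kc\Big(\frac{2K}{c^2}\Big)^{23/s},\qquad R=\Big\{x:\rho(x)\ge\frac1{\Theta|h|}\Big\}.$$
Then $R$ is additive, contains $h$, and has $|R|\le\Theta|h|$.

Let $g$ be an additive $c$-neighbor of $h$, with $\pi$ from Lemma A.3. On $g$ we have $\pi\ge c/(K|h|)$. Let $A_j=\sum_{\sigma\in\Sigma}\sqrt{\pi_j(\sigma)\rho_j(\sigma)}$. Restricting the sum below to $g\cap h$ gives
$$\prod_jA_j=\sum_x\sqrt{\pi(x)\rho(x)}\ge\frac{c^2}{2K}.\tag{4}$$
For $0\le r\le2ad$,
$$r^{1+s}-1-(1+s)(r-1)\le11(\sqrt r-1)^2 .$$
Indeed, for $r\le4$ the left side is at most $(r-1)^2\le9(\sqrt r-1)^2$. For $r\ge4$ it is at most $er\le4e(\sqrt r-1)^2$.

Take $r=\pi_j/\rho_j$ and average under $\rho_j$. This gives $\sum_\sigma\pi_j^{1+s}\rho_j^{-s}\le1+22(1-A_j)\le A_j^{-22}$. Multiplying over $j$ and using (4),
$$\sum_x\pi(x)^{1+s}\rho(x)^{-s}\le(2K/c^2)^{22}.$$
Each $x\in g\setminus R$ contributes at least
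$$\frac c{K|h|}\Big(\frac{c\Theta}K\Big)^s=\frac c{K|h|}\Big(\frac{2K}{c^2}\Big)^{23}$$
to this sum. Hence $|g\setminus R|\le c|h|$, and $R$ is a $c$-halo. The evaluation bound follows from Theorem 1 with $V\le ad$ and $\epsilon=a^{-d}$.

For the lower bound, let $v(x)$ be the integer with binary expansion $x$. For each $l$-element set $J$ of coordinates, let $f_J$ equal $v$ except that $f_J(\mathbf 1_J)=-1$. Consider a sublevel set of mass $t2^{-d}$, where $t\ge1$ is real.

* If $t\le3$, use the subcube of vectors supported on $J$. It has $2^l\le t/\gamma$ points and contains the two best ones, $\mathbf 1_J$ and $0$.
* If $t>3$, use the additive set $\{v\le\lceil t\rceil-1\}$. It has at most $t+1$ points and can miss only $\mathbf 1_J$.

In both cases the recall is at least $2/3\ge\frac12+\gamma$. So $f_J\in\mathcal F(\gamma,2^{-d})$, and Lemma A.2 applies with $M=\binom dl$. ∎

### A.5 Convex losses

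*Proof of Theorem 5.* Here $c=1/3200$ and $\delta=1/80$, and the halo ratio $\Theta=(4/c)^L$ depends only on $k$. We use the notation of Appendix A.1 and take $\xi\le1/4$, so that $f\in\mathcal F(1/4,\epsilon)$. Parts 1 and 2 of Lemma A.1 involve only the first batch. It suffices to show that, when $q'>\epsilon$, Step 4′ returns a $(1/40)$-accurate classifier for $S'$ with conditional probability at least $1-\beta/(2T)$.

Condition on the first batch. Let $\nu=\mu(\cdot\mid R)$, which is log-concave, and let $\zeta=\delta/(40\Theta)$, so that $\zeta\mu(R)\le\delta q$.

*The fit is accurate inside $R$.* This step follows the soft-margin argument of [6]. Let $g=\{p^*\le0\}$ be the classifier promised for $S'$, normalized so that $\|p^*\|_{L^2(\nu)}=1$. If $g=\mathcal X$, take $p^*=-1$. Since $\mu(R)\ge q/2$, the set $E=g\,\triangle\,S'$ has $\nu(E)\le2\xi$.

Both losses are nonincreasing and tend to zero at $+\infty$. Both satisfy $\ell(0)=1$ and $\ell(z)\le1+2|z|$. For $A>0$ we therefore have
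$$\ell(A^2yp^*)\le\ell(A)+\mathbf 1\{|p^*|\le1/A\}+(1+2A^2|p^*|)\mathbf 1_E .$$
By (1) and Cauchy–Schwarz, the mean of the right side is at most
$$\ell(A)+C_0kA^{-1/k}+2\xi+2A^2\sqrt{2\xi}.$$
Choose $A=A(k)$ and then $\xi=\xi(k)\le\zeta/4$ so that this is at most $\zeta/4$.

By (1), the variable $\ell(A^2yp^*)$ has $L^r$ norm at most $C(k)r^k$. By the Marcinkiewicz–Zygmund inequality, its empirical mean deviates from its expectation by at most $C(k)r^{k+1/2}/\sqrt n$ in $L^r$. Markov's inequality with $r=2+\log(T/\beta)$ shows that the empirical mean is at most $\zeta/2$, except with probability $\beta/(4T)$.

The fitted polynomial then has empirical loss, and hence empirical classification error, at most $3\zeta/4$. By uniform convergence, except with further probability $\beta/(4T)$, we have $\nu(h'\,\triangle\,S')\le\zeta$. Thus
$$\mu\big((h'\,\triangle\,S')\cap R\big)\le\delta q.\tag{5}$$

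*Recall.* By (5) and Parts 1 and 2 of Lemma A.1,
$$\mu(h'\cap S')\ge\mu(g\cap S')-2\delta q\ge(\tfrac34-\tfrac1{14})q'\ge(\tfrac12+\tfrac1{40})q' .$$

*Total mass.* The data say nothing about $h'$ outside $R$, so here we use convexity. By (5) and Part 1,
$$\mu(h'\cap R)\le q'+\delta q\le2q,\qquad\mu(h'\cap h)\ge(0.35-\delta)q\ge c\mu(h).$$
Write $h=\{p\le0\}$, and suppose that $\mu(h')>\mu(h)/c$. Since $\mu(h)/c\ge1600q$, this forces $R\ne\mathcal X$, so $p$ is nonconstant. By continuity there is a $t\ge L\Delta$ such that $h'\cap\{p\le t\}$ has mass exactly $\mu(h)/c$. This set is a convex $c$-neighbor of $h$. Lemma 2 bounds its mass by $\mu(h'\cap R)+c\mu(h)\le3q$, a contradiction.

So $h'$ is itself a convex $c$-neighbor of $h$, and Lemma 2 gives $\mu(h')\le q'+2\delta q\le2q'$. Hence $h'$ is $(1/40)$-accurate for $S'$, and the induction in the proof of Theorem 1 applies. ∎
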